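# Near-Optimal Generalization Rates for Multi-Modal Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-modal metric learning is commonly regularized by a Schatten $r$-norm on each modality and an $\ell_p$-norm across modalities. The known distribution-free bounds for the sparse choices $r=1$ or $p=1$ are of order at least $B/\sqrt n$, where $n$ is the sample size and $B$ is the effective radius of the regularized problem. For all $1\le r,p\le2$, we determine the worst-case generalization error of the regularized minimizer up to a factor $\log^{3/2}B$. With $m$ modalities, it is $B^2/n+B^{1/2}m^{1/4}/\sqrt n$ for a sum of Frobenius norms when $m\le B^2$, and $B^2/n+B^{3/4}m^{1/4}/\sqrt n$ for trace norms when $m\le B$. The rate given by uniform convergence is reached only at these thresholds. The upper bounds follow from a general theorem in which the Rademacher complexity enters through its square. No assumption on noise, rank or sparsity is needed.

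## 1 Introduction

Objects such as songs and images are often described by several kinds of features. Multi-modal metric learning fits a Mahalanobis matrix to each kind and adds the resulting distances [16]. An $\ell_1$-penalty across modalities discards the irrelevant ones, and a trace penalty within a modality favors low rank. It is natural to ask how these choices, and the number $m$ of modalities, affect generalization.

Lei and Ying [14] studied this question, building on the single-modal work of Cao et al. [4]. Their main theorem bounds the generalization error of the regularized minimizer by the Rademacher complexity of a norm ball. Let $B$ be the radius of this ball when the data have unit scale. They obtain the order $B\sqrt{\log(em)/n}$ for a sum of Frobenius norms and $B\sqrt{\log(emd)/n}$ for a sum of trace norms on $d\times d$ matrices. Related uniform bounds concern group norms [15], Schatten norms [7] and, recently, the comparison of subsets of modalities [23].

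Faster rates are known in two situations. For strongly convex regularizers, localization [13, 21] and stability [8, 12, 18] reduce the complexity term to order $B^2/n$. For group penalties, fast rates hold under conditions on the distribution and on the curvature of the risk [9, 10]. Neither approach covers the hinge loss with a trace or $\ell_1$ penalty under an arbitrary distribution. For this case we know of no published bound that improves on the order $B/\sqrt n$.

In this paper we show that this order is polynomially too large unless there are many modalities, and we find the correct one. Theorem 4 replaces the Rademacher complexity in [14] by its square, plus a term that measures the flat parts of the norm ball. Theorem 8 evaluates the bound for all Schatten group norms with $1\le r,p\le2$. Theorem 9 shows that the result is optimal up to $\log^{3/2}B$, a factor that does not depend on $n$, $m$ or $d$.

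Several ideas come from earlier work. Localizing by the regularized objective follows Sridharan et al. [21]. Quadratic growth of the trace norm away from a face is known in optimization [6, 17], and we use a version that needs no spectral gap. Shamir and Shalev-Shwartz [19] showed in matrix completion that a bounded loss allows the trace radius to appear under a square root. Our Lemma 3 has a similar effect for losses that are small only on average.

Section 2 states the problem. Section 3 proves the general bound, and Section 4 applies it to group norms. Section 5 gives the lower bounds. Section 6 discusses the results, and Section 7 concludes.

**Notations.** We write $\mathbb N_n=\{1,\dots,n\}$ and $[u]_+=\max(u,0)$. The space $\mathbb S$ consists of tuples $M=(M^1,\dots,M^m)$ of symmetric $d\times d$ matrices, with the trace inner product. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $q$ is the dual exponent of $p$. The Schatten $r$-norm is $\|\cdot\|_{S(r)}$, and
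$$\|M\|_{S(r),p}:=\big\|(\|M^l\|_{S(r)})_{l\in\mathbb N_m}\big\|_p .$$
The $\sigma_i$ are independent Rademacher variables, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. A constant $C_{r,p}$ depends only on $r$ and $p$.

## 2 Formulation of the learning problem

An example is $z=(x,y)$, where $x=(x^1,\dots,x^m)$ lies in a bounded set $\mathcal X\subset(\mathbb R^d)^m$ and $y\in\{0,1\}$. The sample $\boldsymbol z=(z_1,\dots,z_n)$, $n\ge2$, is drawn independently from a distribution $\rho$. Define
$$X(x,x'):=\big((x^l-x'^l)(x^l-x'^l)^\top\big)_{l\in\mathbb N_m},\qquad d_M(x,x'):=\langle M,X(x,x')\rangle .$$
Let $\kappa(y,y')$ be $1$ if $y=y'$ and $-1$ otherwise. A model $\theta=(M,b)\in\mathbb S\times\mathbb R$ has loss
$$\Phi_\theta(z,z'):=\big[1+\kappa(y,y')(d_M(x,x')-b)\big]_+ ,$$
and its expected and empirical risks are
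$$\mathcal E(\theta):=\iint\Phi_\theta\,d\rho\,d\rho,\qquad \mathcal E_{\boldsymbol z}(\theta):=\frac1{n(n-1)}\sum_{i\ne j}\Phi_\theta(z_i,z_j).$$
Given a norm on $\mathbb S$ and $\lambda>0$, put $F(\theta):=\mathcal E(\theta)+\lambda\|M\|^2$ and $F_{\boldsymbol z}(\theta):=\mathcal E_{\boldsymbol z}(\theta)+\lambda\|M\|^2$. As in [14], we study
$$\theta_{\boldsymbol z}\in\arg\min_{\theta\in\mathbb S\times\mathbb R}F_{\boldsymbol z}(\theta),\qquad \Delta_{\boldsymbol z}:=\mathcal E(\theta_{\boldsymbol z})-\mathcal E_{\boldsymbol z}(\theta_{\boldsymbol z}).\tag{1}$$

Let $X_*:=\sup_{x,x'}\|X(x,x')\|_*$, and fix a number
$$B\ge\max\{1,X_*/\sqrt\lambda\},\qquad L:=2+\log B .$$
The substitution $(x,M,\lambda)\mapsto(\alpha x,\alpha^{-2}M,\alpha^4\lambda)$ leaves the problem unchanged. In Sections 3 and 4 we therefore assume that $\lambda=B^{-2}$ and $X_*\le1$.

Both objectives equal $1$ at the origin, so their minimizers satisfy $\|M\|\le B$. For such $M$, clipping $b$ to $[-1-B,1+B]$ increases no loss. Hence $F$ and $F_{\boldsymbol z}$ have global minimizers in
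$$\Theta:=\{(M,b):\|M\|\le B,\ |b|\le1+B\},$$
and $0\le\Phi_\theta\le4B$ on $\Theta$. We fix a minimizer $\theta^*=(M^*,b^*)\in\Theta$ of $F$, and let $\theta_{\boldsymbol z}$ be any measurable choice in $\Theta$. If the sample contains pairs of both signs, as is assumed in [14], every solution of (1) lies in $\Theta$.

With $N:=\lfloor n/2\rfloor$, the Rademacher complexity of the ball is
$$R:=\mathbb E\hat R,\qquad \hat R:=\mathbb E_\sigma\sup_{\|M\|\le B}\frac1N\sum_{i=1}^N\sigma_i\,d_M(x_i,x_{N+i}).$$
In this notation, Theorem 3 of [14] gives, with probability at least $1-\delta$,
$$\Delta_{\boldsymbol z}\lesssim R+B\sqrt{\log(e/\delta)/n}.\tag{2}$$

## 3 Generalization errors and flat regularizers

This section improves (2) by confining $\theta_{\boldsymbol z}$ to a small part of $\Theta$. That part is described by the Fenchel–Young gap
$$\Lambda(M,Y):=\|M\|^2-2\langle Y,M\rangle+\|Y\|_*^2\ \ge\ (\|M\|-\|Y\|_*)^2 .\tag{3}$$
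Let $\mathcal G$ be the closed convex hull of $\{\pm\frac{B^2}2X(x,x'):x,x'\in\mathcal X\}$.

**Lemma 1.** *There is $Y\in\mathcal G$ with $\|Y\|_*\le B$ such that $F(\theta)-F(\theta^*)\ge B^{-2}\Lambda(M,Y)$ for all $\theta=(M,b)$.*

*Proof.* By the sum rule for subdifferentials, there is a subgradient $Y$ of $\frac12\|\cdot\|^2$ at $M^*$ such that $(-2B^{-2}Y,0)\in\partial\mathcal E(\theta^*)$. Then $\|Y\|_*=\|M^*\|\le B$ and $\langle Y,M^*\rangle=\|M^*\|^2$. It follows that
$$B^2(F(\theta)-F(\theta^*))\ge-2\langle Y,M-M^*\rangle+\|M\|^2-\|M^*\|^2=\Lambda(M,Y).$$
For every $D\in\mathbb S$ we also have
$$2B^{-2}\langle Y,D\rangle\le\mathcal E(M^*-D,b^*)-\mathcal E(\theta^*)\le\sup_{x,x'}|\langle D,X(x,x')\rangle| .$$
The separation theorem gives $Y\in\mathcal G$. □

If $\|\cdot\|^2$ is strongly convex, a small value of $\Lambda(M,Y)$ places $M$ near a single point. In general it only places $M$ near a set, whose size we measure as follows.

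**Definition 1.** A nonempty set $\mathcal A\subset\mathbb S$ has *width at most $W$* if there are maps $\psi$ on $\mathcal A$ and $\varphi$ on $\mathcal X^2$, with values in a Euclidean space, such that
$$d_A(x,x')=\langle\psi(A),\varphi(x,x')\rangle,\qquad\|\varphi(x,x')\|_2\le1,\qquad\mathbb E\sup_{A\in\mathcal A}\langle g,\psi(A)\rangle\le W .$$

**Definition 2.** The regularizer is *$(\eta,K,W)$-flat* if, for every $Y\in\mathcal G$ with $\|Y\|_*\le B$, there is a set $\mathcal A\subset\{A:\|A\|\le B\}$ of width at most $W$ with the following property. For every $M$ with $\|M\|\le B$, some $A\in\mathcal A$ satisfies
$$\|M-A\|\le\eta B+K\sqrt{\Lambda(M,Y)} .$$

A single point has width zero. Taking $\mathcal A=\{0\}$ shows that every norm is $(1,0,0)$-flat.

For the next two lemmas, fix the sample. Write $\mathbf d_A:=(d_A(x_i,x_{N+i}))_{i\in\mathbb N_N}$, and let $|u|_k:=(N^{-1}\sum_i|u_i|^k)^{1/k}$ for $u\in\mathbb R^N$.

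**Lemma 2.** *If $\mathcal A$ has width at most $W$, then for every $t>0$ the set $\{\mathbf d_A:A\in\mathcal A\}$ can be covered by $\exp(CW\sqrt L/t)$ balls of radius $t$ in $|\cdot|_L$.*

*Proof.* If $W=0$, the set is a single point. Otherwise, Sudakov's inequality [11, Section 3.3] covers $\psi(\mathcal A)$ by $\exp(CW^2/\varrho^2)$ Euclidean balls of radius $\varrho$.

The seminorm $w\mapsto|(\langle w,\varphi(x_i,x_{N+i})\rangle)_i|_L$ has Gaussian mean at most $\sqrt L$. By the dual Sudakov inequality [11, Section 3.3], each Euclidean ball of radius $\varrho$ is covered by $\exp(C\varrho^2L/t^2)$ balls of radius $t$ in this seminorm. Now take $\varrho^2=Wt/\sqrt L$. □

We use the following facts about Talagrand's functional $\gamma_2(T,\mathsf d)$; see [22].

- It bounds the expected supremum of a centered process with sub-Gaussian increments in the pseudometric $\mathsf d$, up to an absolute constant.
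- It is at most a constant times $\int_0^\infty\sqrt{\log\mathcal N(T,\mathsf d,u)}\,du$, where $\mathcal N$ is the covering number.
- It satisfies $\gamma_2(T,\mathsf d_1+\mathsf d_2)\lesssim\gamma_2(T,\mathsf d_1)+\gamma_2(T,\mathsf d_2)$.

We also use the theorem of Bednorz and Latała [2]. Every bounded $V\subset\mathbb R^N$ is contained in a sum $V_1+V_2$ with
$$\sup_{v\in V_1}\|v\|_1+\gamma_2(V_2,\|\cdot\|_2)\lesssim\mathbb E\sup_{v\in V}\langle\sigma,v\rangle .\tag{4}$$

**Lemma 3.** *Let $\mathcal A\subset\{A:\|A\|\le B\}$ have width at most $W$. Let $\Theta'\subset\Theta$ be such that each $(M,b)\in\Theta'$ satisfies $\|M-A\|\le\zeta B$ for some $A\in\mathcal A$. Put*
$$S:=\sup_{\theta\in\Theta'}\frac1N\sum_{i=1}^N\Phi_\theta(z_i,z_{N+i}),\qquad J:=B+L^{5/2}W .$$
*Then*
$$\mathbb E_\sigma\sup_{\theta\in\Theta'}\frac1N\sum_{i=1}^N\sigma_i\Phi_\theta(z_i,z_{N+i})\lesssim\zeta\hat R+\sqrt{\frac{(1+S+\zeta\hat R)J}{N}} .$$

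*Proof.* Apply (4) to $V=\{\mathbf d_D:\|D\|\le\zeta B\}$, for which its right side is $N\zeta\hat R$. For each $\theta\in\Theta'$ fix a decomposition $\mathbf d_M=\mathbf d_A+v+w$ with $A\in\mathcal A$, $v\in V_1$ and $w\in V_2$. Define $f_\theta\in\mathbb R^N$ by
$$f_{\theta,i}:=\min\Big\{4B,\ \big[1+\kappa(y_i,y_{N+i})((\mathbf d_A)_i+w_i-b)\big]_+\Big\}.$$
Since $\Phi_\theta\le4B$, we have $|f_{\theta,i}-\Phi_\theta(z_i,z_{N+i})|\le|v_i|$. Replacing the losses by $f_\theta$ therefore changes the Rademacher average by at most $C\zeta\hat R$. It also gives $|f_\theta|_1\le S':=1+S+C\zeta\hat R$.

Take $\theta,\theta'\in\Theta'$, and define the vectors $\xi:=|f_\theta-f_{\theta'}|$ and $u:=|\mathbf d_A-\mathbf d_{A'}|+|b-b'|$ coordinatewise. Then $\xi\le|w-w'|+u$. As $L\ge2$,
$$|\xi|_2\le|w-w'|_2+|u|_L .\tag{5}$$
For large increments there is a better estimate, because the losses have small mean. Since $(4B)^{1/L}\le e$,
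$$|\xi|_{L/(L-1)}\le|\xi|_1^{1-1/L}(4B)^{1/L}\le2eS' .$$
Multiply $\xi\le|w-w'|+u$ by $\xi$ and apply Hölder's inequality. This gives $|\xi|_2^2\le|\xi|_2|w-w'|_2+2eS'|u|_L$, and so
$$|\xi|_2\le|w-w'|_2+\sqrt{2eS'|u|_L}.\tag{6}$$
The function $\chi(t):=\min\{t,\sqrt t\}$ is increasing and subadditive. From (5) and (6),
$$|f_\theta-f_{\theta'}|_2\le|w-w'|_2+\sqrt{2eS'}\,\Big(\chi(|\mathbf d_A-\mathbf d_{A'}|_L)+\sqrt{|b-b'|}\Big).$$

We bound $\gamma_2$ for the three pseudometrics on the right. For $|w-w'|_2$, inequality (4) gives $C\sqrt N\zeta\hat R$. For $\sqrt{|b-b'|}$, the entropy integral of $[-2B,2B]$ gives $C\sqrt B$. The remaining pseudometric has diameter at most $\sqrt{2B}$. By Lemma 2, its entropy integral is at most
$$C\sqrt{W}L^{1/4}\Big(\int_0^1\frac{du}{\sqrt u}+\int_1^{\sqrt{2B}}\frac{du}u\Big)\lesssim L^{5/4}\sqrt W .$$
The process $N^{-1/2}\langle\sigma,f_\theta\rangle$ has sub-Gaussian increments in $|f_\theta-f_{\theta'}|_2$. Its expected supremum is thus at most $C(\sqrt N\zeta\hat R+\sqrt{S'J})$. Dividing by $\sqrt N$ finishes the proof. □

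We can now prove the general bound.

**Theorem 4.** *Suppose that the regularizer is $(\eta,K,W)$-flat. For $0<\delta<1$ put*
$$D_\delta:=\frac{L^{5/2}W+B\log(e/\delta)}n .$$
*Then, with probability at least $1-\delta$,*
$$\max\big\{|\Delta_{\boldsymbol z}|,\ F(\theta_{\boldsymbol z})-F(\theta^*)\big\}\lesssim\eta R+K^2R^2+\sqrt{D_\delta}+D_\delta .$$

*Proof.* For $\varepsilon>0$ consider the deterministic set
$$\Theta_\varepsilon:=\{\theta\in\Theta:F(\theta)\le F(\theta^*)+\varepsilon\}.$$
On this set $\mathcal E(\theta)\le1+\varepsilon$. By Lemma 1 and flatness, Lemma 3 applies to $\Theta_\varepsilon$ with $\zeta=\eta+K\sqrt\varepsilon$.

Let $R_\varepsilon$ be the expectation over the sample of the left side in Lemma 3. Symmetrization gives $\mathbb ES\le1+\varepsilon+2R_\varepsilon$. By Jensen's inequality,
$$R_\varepsilon\lesssim\zeta R+\sqrt{(1+\varepsilon+R_\varepsilon+\zeta R)J/n}.$$
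Solving for $R_\varepsilon$ yields
$$R_\varepsilon\lesssim\zeta R+\sqrt{(1+\varepsilon)J/n}+J/n .\tag{7}$$

Let $Z^\pm:=\sup_{\Theta_\varepsilon}\pm(\mathcal E-\mathcal E_{\boldsymbol z})$. Define $\bar Z^\pm$ in the same way, with $\mathcal E_{\boldsymbol z}$ replaced by the average over the $N$ independent pairs $(z_i,z_{N+i})$. We have $\mathbb E\bar Z^\pm\le2R_\varepsilon$. The losses are bounded by $4B$ and have variance at most $4B(1+\varepsilon)$. The moment form of Talagrand's concentration inequality [3] therefore gives, for $k\ge1$,
$$\big(\mathbb E[\bar Z^\pm]_+^k\big)^{1/k}\lesssim R_\varepsilon+\sqrt{B(1+\varepsilon)k/n}+Bk/n .$$
The statistic $\mathcal E_{\boldsymbol z}$ is the mean of these averages over all permutations of the sample. By convexity, the same moment bound holds for $Z^\pm$ (compare [5, Lemma A.1]). Markov's inequality with $k=1+\log(2/\delta)$ and (7) show that, with probability at least $1-\delta$,
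$$\sup_{\Theta_\varepsilon}|\mathcal E-\mathcal E_{\boldsymbol z}|\le C\Big(\eta R+KR\sqrt\varepsilon+\sqrt{(1+\varepsilon)D_\delta}+D_\delta\Big).\tag{8}$$

Choose $\varepsilon=C'(\eta R+K^2R^2+\sqrt{D_\delta}+D_\delta)$. If the absolute constant $C'$ is large enough, the right side of (8) is at most $\varepsilon/3$.

Suppose that (8) holds and $\theta_{\boldsymbol z}\notin\Theta_\varepsilon$. The segment from $\theta^*$ to $\theta_{\boldsymbol z}$ then contains a point $\theta\in\Theta$ with $F(\theta)=F(\theta^*)+\varepsilon$. Convexity gives $F_{\boldsymbol z}(\theta)\le F_{\boldsymbol z}(\theta^*)$. Applying (8) at $\theta$ and at $\theta^*$ gives $\varepsilon\le2\varepsilon/3$, a contradiction. Hence $\theta_{\boldsymbol z}\in\Theta_\varepsilon$, and both claims follow. □

*Remark 1.* The triple $(1,0,0)$ is available for every norm. It recovers (2) up to a constant when $\log(e/\delta)\le n$, with the smaller confidence term $\sqrt{B\log(e/\delta)/n}+B\log(e/\delta)/n$. The main gain comes from $\eta=0$, where $R$ is replaced by $R^2$.

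## 4 Estimating the flatness of group norms

In this section $\|\cdot\|=\|\cdot\|_{S(r),p}$ with $1\le r,p\le2$. Every block of $X(x,x')$ has rank at most one, so all its Schatten norms coincide. The condition $X_*\le1$ thus reads $\|(\|x^l-x'^l\|_2^2)_l\|_q\le1$, whatever the value of $r$. In particular,
$$\|X(x,x')\|_{S(2),2}\le m^{1/2-1/q},\qquad\|Y\|_{S(1),q}\le B^2/2\quad\text{for all }Y\in\mathcal G.\tag{9}$$
We also have
$$R\lesssim B\sqrt{\min\{q,\log(em)\}/n}.\tag{10}$$
This is the Frobenius estimate of [14], which applies to all $r\le2$ by inclusion of the balls. To verify it, put $X_i=X(x_i,x_{N+i})$. For $q<\infty$, the Khintchine inequality in Hilbert space and the triangle inequality in $\ell_{q/2}$ give
$$\mathbb E\Big\|\sum_i\sigma_iX_i\Big\|_{S(2),q}^q\le q^{q/2}\sum_l\Big(\sum_i\|X_i^l\|_{S(2)}^2\Big)^{q/2}\le(qN)^{q/2}.$$
If $q>2+\log m$, use the exponent $2+\log m$ instead, at the cost of a factor $e$.

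### 4.1 Curvature of group norms

For $1<r\le2$, the function $\frac12\|\cdot\|_{S(r)}^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_{S(r)}$, and the same holds for the $\ell_r$-norm [1]. For either norm, the gap (3) therefore satisfies
$$\Lambda(M,Y)\ge(r-1)\|M-Y^\sharp\|^2 .\tag{11}$$
Here $Y^\sharp$ is the unique zero of $\Lambda(\cdot,Y)$. It is positively homogeneous in $Y$, and $\|Y^\sharp\|=\|Y\|_*$.

We begin with a single modality.

**Lemma 5.** *Let $U,M$ be symmetric matrices, and put $a:=\|M\|_{S(r)}$ and $s:=[\langle U,M\rangle]_+$.*

*(i) If $r>1$ and $U$ has dual norm $1$, then $\|M-sU^\sharp\|_{S(r)}^2\le(a^2-s^2)/(r-1)$.*

*(ii) Let $r=1$ and $\|U\|_{S(\infty)}\le1$. Let $P$ project onto the eigenvectors of $U$ whose eigenvalues exceed $1/2$ in absolute value. Then $\|M-PMP\|_{S(1)}^2\le8(a^2-s^2)$.*

*Proof.* Part (i) is (11) with $Y=sU$, since $\Lambda(M,sU)=a^2-s^2$.

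For (ii), let $M=\sum_i\mu_iv_iv_i^\top$ be a spectral decomposition and put $t_i:=\|(I-P)v_i\|_2$. We have $|v_i^\top Uv_i|\le1-t_i^2/2$, so $\sum_i|\mu_i|t_i^2\le2(a-s)$. Moreover $\|v_iv_i^\top-Pv_iv_i^\top P\|_{S(1)}\le2t_i$. By the Cauchy–Schwarz inequality,
$$\|M-PMP\|_{S(1)}^2\le4a\sum_i|\mu_i|t_i^2\le8a(a-s)\le8(a^2-s^2).\qquad\square$$

The next lemma combines the modalities. We write $\Lambda_p$ for the gap (3) of the $\ell_p$-norm on $\mathbb R^m$.

**Lemma 6.** *Suppose that $Y^l=y_lU^l$, where each $U^l$ has dual norm at most $1$, $y_l\ge0$ and $\|y\|_q=\|Y\|_*$. Put $a_l:=\|M^l\|_{S(r)}$ and $s_l:=[\langle U^l,M^l\rangle]_+$. Then*
$$\Lambda(M,Y)\ge\Lambda_p(a,y),\qquad\Lambda(M,Y)\ge\Big\|\Big(\sqrt{a_l^2-s_l^2}\Big)_l\Big\|_p^2+\Lambda_p(s,y).$$

*Proof.* We have $\Lambda(M,Y)\ge\|a\|_p^2-2\langle y,s\rangle+\|y\|_q^2$ and $s_l\le a_l$. This gives the first claim. The second follows from the reverse Minkowski inequality with exponent $p/2\le1$, which gives $\|a\|_p^2\ge\|s\|_p^2+\|(\sqrt{a_l^2-s_l^2})_l\|_p^2$. □

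**Proposition 7.** *The norm $\|\cdot\|_{S(r),p}$ is $(0,C_{r,p},W)$-flat, where*
$$W=\begin{cases}0,&r>1,\ p>1,\\ CB\sqrt{m\log(em)},&r>1,\ p=1,\\ CB\sqrt{m(B+\log(em))},&r=1.\end{cases}$$

*Proof.* Fix $Y\in\mathcal G$ with $\tau:=\|Y\|_*\le B$. Let $\|M\|\le B$ and abbreviate $\Lambda=\Lambda(M,Y)$. If $\tau=0$, then $\|M\|=\sqrt\Lambda$ and we take $\mathcal A=\{0\}$. Assume from now on that $\tau>0$.

*The case $r>1$.* Let $y_l$ be the dual norm of $Y^l$, and write $Y^l=y_lU^l$ with $U^l$ of dual norm $1$. Put $V^l:=(U^l)^\sharp$. By Lemmas 5 and 6, the tuple $A':=(s_lV^l)_l$ satisfies $\|M-A'\|\le\sqrt{\Lambda/(r-1)}$.

If $p>1$, let $\mathcal A$ consist of the single point $(y^\sharp_lV^l)_l$, whose norm is $\tau$. By Lemma 6 and (11), its distance from $A'$ is $\|s-y^\sharp\|_p\le\sqrt{\Lambda/(p-1)}$.

If $p=1$, let $\mathcal A:=\{(\alpha_lV^l)_l:\|\alpha\|_1\le B\}$, which contains $A'$. Use the maps $\psi=\sqrt m\,\alpha$ and $\varphi=m^{-1/2}(\langle V^l,X^l(x,x')\rangle)_l$. They show that the width is at most $B\sqrt m\,\mathbb E\|g\|_\infty\lesssim B\sqrt{m\log(em)}$.

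*The case $r=1$.* Set $y_l:=\tau$ if $p=1$, and $y_l:=\|Y^l\|_{S(\infty)}$ if $p>1$. Put $U^l:=Y^l/y_l$, with $U^l:=0$ if $y_l=0$. Let $P_l$ be the projection of Lemma 5(ii), and let $k_l$ be its rank. Lemmas 5 and 6 show that $A':=(P_lM^lP_l)_l$ satisfies $\|M-A'\|\le\sqrt{8\Lambda}$.

The ranks are controlled by (9). With $u_l:=\|Y^l\|_{S(1)}$,
$$k_ly_l\le2u_l,\qquad\|u\|_q\le B^2/2 .\tag{12}$$
To estimate widths, we use $\psi(A)=m^{1/2-1/q}A$ and $\varphi=m^{1/q-1/2}X$, which is allowed by (9). For a standard Gaussian $g\in\mathbb S$, the variable $\|P_lg^lP_l\|_{S(\infty)}$ is a $1$-Lipschitz function of $g$ with mean at most $C\sqrt{k_l}$.

If $p=1$, take
$$\mathcal A:=\{A:A^l=P_lA^lP_l\text{ for all }l,\ \|A\|\le\tau\}.$$
By (3), $\|A'\|\le\|M\|\le\tau+\sqrt\Lambda$. A multiple of $A'$ thus lies in $\mathcal A$ and within $\sqrt\Lambda$ of $A'$. By (12), $k_l\le B^2/\tau$. Gaussian concentration bounds the width by
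$$\sqrt m\,\tau\,\mathbb E\max_l\|P_lg^lP_l\|_{S(\infty)}\lesssim\sqrt m\,\big(B\sqrt\tau+\tau\sqrt{\log(em)}\big).$$

If $p>1$, then $y_l^\sharp=\tau(y_l/\tau)^{q-1}$. Take
$$\mathcal A:=\{A:A^l=P_lA^lP_l\text{ and }\|A^l\|_{S(1)}\le y^\sharp_l\text{ for all }l\},$$
whose elements have norm at most $\tau$. Shrinking the blocks of $A'$ separately gives a point of $\mathcal A$ at distance at most $\|a-y^\sharp\|_p\le\sqrt{\Lambda/(p-1)}$ from $A'$. By (12) and Hölder's inequality with exponents $q/(q-\frac32)$, $2q$ and $q$,
$$\sum_ly_l^\sharp\sqrt{k_l}\le\sqrt{2\tau}\sum_l(y_l/\tau)^{q-3/2}u_l^{1/2}\le B\sqrt\tau\,m^{1/q}.$$
The width is therefore at most $CB\sqrt{m\tau}$. In both subcases, $\tau\le B$ gives the claim. □

### 4.2 Specific regularizers

Define an effective number of modalities $\nu$ and a logarithmic factor $\ell$ by
$$\nu:=\begin{cases}1,&r>1,\ p>1,\\ m,&r>1,\ p=1,\\ mB,&r=1,\end{cases}\qquad\quad\ell:=\begin{cases}1,&p>1,\\ \log(e+m/B^2),&p=1.\end{cases}$$
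The rate is
$$\Gamma:=\frac{B^2}n+\min\{\nu,B^2\}^{1/4}\sqrt{\frac{B\ell}n}.\tag{13}$$

**Theorem 8.** *Let $1\le r,p\le2$ and use the regularizer $\|\cdot\|_{S(r),p}$ in (1). For every $d$, every $\rho$ and every $0<\delta<1$, with probability at least $1-\delta$,*
$$|\Delta_{\boldsymbol z}|\le C_{r,p}\Big(L^{3/2}\,\Gamma+\sqrt{\frac{B\log(e/\delta)}n}+\frac{B\log(e/\delta)}n\Big).$$
*The same bound holds for $F(\theta_{\boldsymbol z})-F(\theta^*)$. Moreover $\mathbb E|\Delta_{\boldsymbol z}|\le C_{r,p}L^{3/2}\Gamma$. If $r,p>1$, the factor $L^{3/2}$ can be omitted.*

*Proof.* If $r,p>1$, combine Theorem 4, Proposition 7 and (10).

In the other cases, (10) gives $R^2\le C_{r,p}L\ell B^2/n$, because $\log(em)\le2L\ell$ when $p=1$. If $\nu>B^2$, then $R\le C_{r,p}\sqrt L\,\Gamma$, and we apply Theorem 4 with the triple $(1,0,0)$.

Now let $\nu\le B^2$. Then $m\le B^2$ and $\ell\le2$, so $R^2\le C_{r,p}L\Gamma$. Proposition 7 gives $W\lesssim B\sqrt{\nu L}$, and hence
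$$L^{5/2}W/n\lesssim(L^{3/2}\Gamma)^2 .$$
If $L^{3/2}\Gamma\le1$, the claim follows from Theorem 4 with the triple of Proposition 7. Otherwise $R\le C_{r,p}\sqrt{L\Gamma}\le C_{r,p}L^{3/2}\Gamma$, and the triple $(1,0,0)$ suffices.

The bound in expectation follows by integrating the tail, since $\sqrt{B/n}+B/n\le\Gamma$. □

Table 1 lists the resulting rates.

| Regularizer | Bound in [14] | Rate $\Gamma$ |
|---|---|---|
| $r>1,\ p>1$ | $B/\sqrt n$ | $B^2/n+B^{1/2}/\sqrt n$ |
| $r>1,\ p=1$ | $B\sqrt{\log(em)/n}$ | $B^2/n+B^{1/2}\min\{m,B^2\}^{1/4}\sqrt{\ell/n}$ |
| $r=1,\ 1\le p\le2$ | $B\sqrt{\log(emd)/n}$ (for $p=1$) | $B^2/n+B^{3/4}\min\{m,B\}^{1/4}\sqrt{\ell/n}$ |

Table 1: Generalization rates for Schatten group norms.

*Remark 2.* Apart from the unpenalized offset $b$, the first row is what the theory of strongly convex regularizers [12, 13, 21] leads one to expect. The new rates are those in the other two rows.

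## 5 Matching lower bounds

We now show that neither term of (13) can be reduced.

**Theorem 9.** *There are absolute constants $c,B_0>0$ with the following property. Let $1\le r,p\le2$, $m\ge1$, $n\ge2$ and $B\ge B_0$. Then there are a dimension $d$, a finite set $\mathcal X$, a distribution $\rho$ and a parameter $\lambda$ with $X_*/\sqrt\lambda\le B$ such that every choice of minimizer in (1) satisfies*
$$\mathbb E[\Delta_{\boldsymbol z}]_+\ge c\min\{1,\Gamma\}.$$

In this section we drop the normalization $\lambda=B^{-2}$. We put $t:=B/100$ and choose $B_0$ so that $t\ge256$. Modalities that a construction does not mention are identically zero, and $\mathcal X$ is the set of inputs that it uses.

### 5.1 Anchored distributions

All our distributions give mass $1/2$ to the *anchor* $o:=(0,0)$. The other points have total mass $1/4$ for each label. Put
$$G:=\int\kappa(0,y)X(x,0)\,d\rho(x,y).$$

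**Lemma 10.** *Suppose that $\|G\|_*\le1/(4T)$ and $\lambda=1/(8T^2)$ for some $T>0$. Let $\theta_0=(M_0,b_0)$ satisfy $\|M_0\|=T$ and $\mathcal E(\theta_0)=1/4$. Then $\Delta_{\boldsymbol z}\ge F(\theta_0)-F_{\boldsymbol z}(\theta)$ for every $\theta$. In particular, for every compact family $(\theta_v)$,*
$$\mathbb E\Delta_{\boldsymbol z}\ge\mathbb E\max_v\big[F_{\boldsymbol z}(\theta_0)-F_{\boldsymbol z}(\theta_v)\big].\tag{14}$$

*Proof.* Keep only the pairs in which exactly one point is the anchor, and use $[u]_+\ge u$. The offset cancels because the other labels are balanced. Thus
$$\mathcal E(M,b)\ge\tfrac12+\langle G,M\rangle\ge\tfrac12-\|M\|/(4T).$$
Adding the penalty gives $F\ge3/8=F(\theta_0)$ everywhere. The first claim follows from $\Delta_{\boldsymbol z}=F(\theta_{\boldsymbol z})-F_{\boldsymbol z}(\theta_{\boldsymbol z})$. The second then follows from $F(\theta_0)=\mathbb EF_{\boldsymbol z}(\theta_0)$. □

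Call a model *separating* if its loss vanishes on the support of $\rho\otimes\rho$ except when exactly one point is the anchor. It suffices that $t\le b\le t+1$ and that points other than the anchor satisfy
$$d_M(x,x')\le3t/4\ \text{ if }y=y',\qquad d_M(x,x')\ge2t\ \text{ if }y\ne y'.\tag{15}$$
Let $N_0$ be the number of anchors in the sample. A separating model has
$$\mathcal E(\theta)=\int\Phi_\theta(o,z)\,d\rho(z),\qquad\mathcal E_{\boldsymbol z}(\theta)=\frac{2N_0}{n(n-1)}\sum_{i=1}^n\Phi_\theta(o,z_i).\tag{16}$$

We need two elementary facts. First, the event $n/4\le N_0\le3n/4$ has probability at least $c$ for all $n\ge2$. Second, let $\xi$ be a sum of independent symmetric variables bounded by $2$, and let $\mu=\mathbb E\xi^2$. Then $\mathbb E\xi^4\le4\mu+3\mu^2$, so Hölder's inequality gives
$$\mathbb E|\xi|\ge\mu^{3/2}(\mathbb E\xi^4)^{-1/2}\gtrsim\min\{\mu,\sqrt\mu\}.\tag{17}$$

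**Lemma 11.** *Let $Z_1,\dots,Z_I$ be disjoint sets that exclude the anchor and have mass $\pi/I$ each. Let $s$ be a function on their union with $1\le|s|\le2$, whose conditional law on each $Z_j$ is symmetric. Let $V\subset\mathbb R^I$ be compact, with $\mathbb E\max_{v\in V}\langle\sigma,v\rangle\gtrsim I$. Suppose that $\theta_0$ and all $\theta_v$, $v\in V$, are separating. Suppose also that, for some $a>0$, the difference $\Phi_{\theta_v}(o,z)-\Phi_{\theta_0}(o,z)$ equals $a\,s(z)v_j$ on $Z_j$ and vanishes elsewhere. Then*
$$\mathbb E\max_{v\in V}\big[\mathcal E_{\boldsymbol z}(\theta_0)-\mathcal E_{\boldsymbol z}(\theta_v)\big]\gtrsim a\min\{\pi,\sqrt{\pi I/n}\}.$$

*Proof.* Condition on the positions of the anchors, and put $\xi_j:=-\sum_{i:z_i\in Z_j}s(z_i)$. By (16), the quantity in brackets is $2aN_0\langle\xi,v\rangle/(n(n-1))$.

The law of $\xi$ is invariant under sign changes of individual coordinates. Jensen's inequality and the contraction principle therefore give
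$$\mathbb E\max_v\langle\xi,v\rangle\ge\big(\min_j\mathbb E|\xi_j|\big)\,\mathbb E\max_v\langle\sigma,v\rangle\ge0 .$$
When $n/4\le N_0\le3n/4$, we have $\mathbb E\xi_j^2\asymp n\pi/I$. The claim now follows from (17). □

We also need a large set of vectors that are bounded both in the standard basis and in a Hadamard basis. The volume argument below is in the style of Kashin's decompositions.

**Lemma 12.** *Let $h$ be a power of two, and let $H$ be an $h\times h$ Hadamard matrix. Let $V$ consist of all $v\in[-1,1]^{h\times k}$ for which $\omega:=H^\top v/\sqrt h$ also lies in $[-1,1]^{h\times k}$. Then $\mathbb E\max_{v\in V}\langle\sigma,v\rangle\gtrsim hk$, and*
$$\sum_{l=1}^hH_{il}\,\omega_{lj}=\sqrt h\,v_{ij}.\tag{18}$$

*Proof.* Identity (18) follows from $HH^\top=hI$. The set $V$ is a product over columns, so we may take $k=1$.

Then $V$ is an intersection of $2h$ symmetric slabs, each of Gaussian measure at least $0.68$. By Šidák's inequality [20], its Gaussian measure is at least $0.68^{2h}$. The one-dimensional Gaussian density is below $0.4$, so the volume of $V$ is at least $(0.68^2/0.4)^h\ge1$. Balls minimize mean width among convex bodies of given volume (Urysohn's inequality). Hence $\mathbb E\max_V\langle g,v\rangle\ge ch$.

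Clip the coordinates of $g$ at $\pm A$. Since $V\subset[-1,1]^h$, the contraction principle gives
$$ch\le A\,\mathbb E\max_V\langle\sigma,v\rangle+h\,\mathbb E[|g_1|-A]_+ .$$
A sufficiently large absolute constant $A$ gives the result. □

### 5.2 Specific examples

The first two examples use one modality and apply to all $r,p$.

**Example 1.** *There is an instance with $\mathbb E[\Delta_{\boldsymbol z}]_+\gtrsim\min\{1,\sqrt{B/n}\}$.*

*Proof.* Let $d=1$ and $\pi=1/(4t)$. Give label $0$ to the points $1$ and $\sqrt2$, with masses $1/4-\pi$ and $\pi$. Give label $1$ to $-\sqrt{1+2/t}$. Then $G=-1/(4t)$. Take $T=t$ in Lemma 10. Since $X_*\le8$, we have $X_*/\sqrt\lambda\le B$.

The model $\theta_0=(t,t+1)$ satisfies (15). Its only nonzero loss is the value $t$ between the anchor and $\sqrt2$, so $\mathcal E(\theta_0)=1/4$. Let $N_1$ count the occurrences of $\sqrt2$. By Lemma 10,
$$\Delta_{\boldsymbol z}\ge\frac14-\frac{2tN_0N_1}{n(n-1)} .$$
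The right side is centered, so the mean of its positive part is half its mean absolute value. Given $N_0$, let $N_1'$ be an independent copy of $N_1$. The conditional mean absolute value is at least $tN_0\,\mathbb E|N_1-N_1'|/(n(n-1))$. Apply (17) on the event $n/4\le N_0\le3n/4$, where $\mu\asymp n/t$. □

**Example 2.** *There is an instance with $\mathbb E\Delta_{\boldsymbol z}\gtrsim\min\{1,B^2/n\}$.*

*Proof.* Let $e_0,\dots,e_n$ be an orthonormal basis and put $\beta:=\sqrt{1+1/t}$. Give label $0$ to $e_0+\epsilon e_j$ and label $1$ to $-(\beta e_0+\epsilon e_j)$, with $\epsilon=\pm1$ and $j\in\mathbb N_n$ uniform. Then $G=-e_0e_0^\top/(4t)$. Take $T=t$. Since $X_*\le10$, we have $X_*/\sqrt\lambda\le B$.

Let $\gamma:=c_1\min\{t/n,1/t\}$, with $c_1\le1/8$ to be chosen. For $v\in\{\pm1\}^n$ put $w_v:=e_0+\gamma\sum_jv_je_j$, and define
$$\theta_0:=(t\,e_0e_0^\top,\ t+\tfrac12),\qquad\theta_v:=(t\,w_vw_v^\top,\ t+\tfrac12+t\gamma^2).$$
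These models satisfy (15). Under $\theta_0$, every other point has loss $1/2$ against the anchor, so $\mathcal E(\theta_0)=1/4$. Under $\theta_v$, this loss is $\frac12+2t\gamma\epsilon v_j$ for label $0$ and $\frac12-2t\gamma\beta\epsilon v_j$ for label $1$. Both expressions are nonnegative because $t\gamma\le1/8$.

Lemma 11 applies with $a=2t\gamma$, $\pi=1/2$ and $I=n$. It gives an expected decrease of $\mathcal E_{\boldsymbol z}$ of at least $ct\gamma$, where $c$ does not depend on $c_1$. Since $n\gamma^2\le c_1t\gamma\le1$, the penalty increases by
$$\tfrac18\big((1+n\gamma^2)^2-1\big)\le c_1t\gamma .$$
Choose $c_1\le c/2$ and apply (14). □

The next two examples give the dependence on $m$. In each of them, $F$ is minimized on a large subset of a face of a norm ball, and the sample favors some points of that subset.

**Example 3.** *If $p=1$ and $m\ge2$, there is an instance with $d=1$ and*
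$$\mathbb E\Delta_{\boldsymbol z}\gtrsim\min\big\{1,\ \min\{m,B^2\}^{1/4}\sqrt{B\ell/n}\big\}.$$

*Proof.* Let $h$ be the largest power of two not exceeding $\min\{m/2,t^2/4\}$, and let $k:=\lfloor\log_2(m/h)\rfloor$. Then $h\asymp\min\{m,B^2\}$ and $k\gtrsim\ell$. Put $a:=t/(2\sqrt h)\ge1$ and $\pi:=1/(4a)$.

Index $h2^k\le m$ modalities by $(l,u)\in\mathbb N_h\times\{\pm1\}^k$. The points other than the anchor are listed below, with $i\in\mathbb N_h$, $j\in\mathbb N_k$ and $s=\pm1$ independent and uniform.

| Label | Total mass | Value in modality $(l,u)$ |
|---|---|---|
| 0 | $1/4-\pi$ | $1$ |
| 0 | $\pi$ | $\sqrt{1+a/t+sH_{il}u_j/2}$ |
| 1 | $1/4$ | $-\sqrt{1+2/t}$ |

In each of these modalities, $G$ equals $(\pi a-\frac12)/t=-1/(4t)$. Take $T=t$. Since $X_*\le8$, we have $X_*/\sqrt\lambda\le B$.

For $v\in V$ and $\omega$ as in Lemma 12, let $\theta_v:=(M_v,t+1)$, where
$$M_v^{(l,u)}:=\frac th\prod_{j=1}^k\frac{1+u_j\omega_{lj}}2 .$$
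These weights are nonnegative and sum to $t$, so $\|M_v\|=T$. The coordinates in the first two rows lie in $[1/\sqrt2,\sqrt2]$, which gives (15).

We have $\sum_uM_v^{(l,u)}u_j=t\omega_{lj}/h$. By (18), the distances of the three rows from the anchor are $t$, $t+a+asv_{ij}$ and $t+2$. The corresponding losses are $0$, $a(1+sv_{ij})$ and $0$. In particular, the model $\theta_0$ given by $v=0$ has risk $\pi a=1/4$.

Group the points of the second row by $(i,j)$. Lemma 11 with $I=hk$ and (14) give $\mathbb E\Delta_{\boldsymbol z}\gtrsim\min\{1,\sqrt{ahk/n}\}$. This is the claim, since $ahk=t\sqrt h\,k/2$. □

**Example 4.** *If $r=1$, there is for every $p\in[1,2]$ an instance with*
$$\mathbb E\Delta_{\boldsymbol z}\gtrsim\min\big\{1,\ B^{3/4}\min\{m,B\}^{1/4}/\sqrt n\big\}.$$

*Proof.* Let $k:=\lfloor t\rfloor$, and let $h$ be the largest power of two not exceeding $\min\{m,t/256\}$. Put $a:=t/(16\sqrt{hk})\ge1$ and $\pi:=1/(4a)$. We use $h$ modalities, each with an orthonormal basis $f,e_0,e_1,\dots,e_k$. Define positive numbers by
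$$\gamma_0^2=\frac\pi4+\frac2{3t},\qquad\gamma_1^2=\frac\pi4+\frac{2k}{3t},$$
$$\alpha^2=1+\frac at-\frac{1+1/k}{32},\qquad\beta_0^2=1+\frac2t-\gamma_0^2,\qquad\beta_1^2=1+\frac2t-\frac{\gamma_1^2}k .$$
Then $\gamma_0^2$ and $\gamma_1^2/k$ are at most $1/8$, and $\alpha^2,\beta_0^2,\beta_1^2\in[7/8,9/8]$. The points other than the anchor are listed below, with $i\in\mathbb N_h$, $j\in\mathbb N_k$ and $s,\epsilon=\pm1$ independent and uniform.

| Label | Total mass | Value in modality $l$ |
|---|---|---|
| 0 | $1/4-\pi$ | $f$ |
| 0 | $\pi$ | $\alpha f+\epsilon(e_0+sH_{il}e_j)/\sqrt{32}$ |
| 1 | $1/8$ | $-\beta_0f+\epsilon\gamma_0e_0$ |
| 1 | $1/8$ | $-\beta_1f+\epsilon\gamma_1e_j$ |

For $v\in V$ and $\omega$ as in Lemma 12, put $w_l:=e_0+k^{-1/2}\sum_j\omega_{lj}e_j$. Let $\theta_v:=(M_v,t+1)$, where
$$M_v^l:=\frac th\Big(ff^\top+w_lw_l^\top+\sum_{j=1}^k\frac{1-\omega_{lj}^2}k\,e_je_j^\top\Big).$$
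Each block is positive semi-definite, with diagonal $\frac th(1,1,\frac1k,\dots,\frac1k)$. Hence $\|M_v\|=T:=3th^{-1/q}$ for all $v$. Every point has $\|x^l\|_2^2\le2$, so $X_*\le8h^{1/q}$. With $\lambda=1/(8T^2)$, this gives $X_*/\sqrt\lambda\le24\sqrt8\,t\le B$.

By (18), the distance of a point in the second row from the anchor is
$$t\alpha^2+\frac t{32}\Big(1+\frac1k+\frac{2sv_{ij}}{\sqrt{hk}}\Big)=t+a+asv_{ij}.$$
The distance is $t$ for the first row and $t+2$ for the last two. The loss against the anchor is thus $a(1+sv_{ij})$ in the second row and zero elsewhere.

We next check (15). The form $M_v$ does not couple $f$ with its orthogonal complement. The component of any point orthogonal to $f$ has squared $M_v$-length at most $t/8$. Two points with the same label have $f$-coordinates within $1/4$ of each other, so their distance is at most $t/16+t/2$. For different labels, the $f$-coordinates alone contribute at least $7t/2$. Hence all $\theta_v$ are separating, and the model $\theta_0$ given by $v=0$ has risk $1/4$.

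It remains to compute $G$. Averaging over $s$ and $\epsilon$ shows that its $h$ blocks are equal and diagonal. Their entries at $e_0$ and $e_j$ are
$$\frac\pi{32}-\frac{\gamma_0^2}8=-\frac1{12t},\qquad\frac1k\Big(\frac\pi{32}-\frac{\gamma_1^2}8\Big)=-\frac1{12t}.$$
The distances from the anchor give $\langle G,M_0\rangle=t/4+\pi a-(t+2)/4=-1/4$. Comparing with the diagonal of $M_0$, we see that the entry at $f$ is also $-1/(12t)$. Therefore $\|G\|_*=h^{1/q}/(12t)=1/(4T)$.

As in Example 3, Lemmas 10 and 11 give $\mathbb E\Delta_{\boldsymbol z}\gtrsim\min\{1,\sqrt{ahk/n}\}$. Here $ahk=t\sqrt{hk}/16\asymp B^{3/2}\min\{m,B\}^{1/2}$. □

*Proof of Theorem 9.* It suffices to obtain each term of (13), truncated at $1$, on some instance. Example 2 gives the first term. For the second term, recall that $\ell\le2$ unless $p=1$ and $m>B^2$.

- If $r>1$, use Example 1 when $p>1$ or $m=1$, and Example 3 otherwise.
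- If $r=1$, use Example 3 when $p=1$ and $m>B^2$, and Example 4 otherwise. □

## 6 Discussions

**Comparison of regularizers.** Lei and Ying [14] argued from their upper bounds that Frobenius blocks are preferable to Schatten blocks. Cao et al. [4] obtained the same bound for the Frobenius and trace norms, and left a finer analysis of the latter open. Theorems 8 and 9 settle the worst-case comparison at equal $B$. All exponents $1<r\le2$ share one rate, while the trace norm can be polynomially worse.

For example, fix $m$, take $p=1$ and let $B=n^{1/3}$. Up to logarithms, the worst-case error is $n^{-1/3}$ for Frobenius blocks and $n^{-1/4}$ for trace blocks. Bound (2) gives $n^{-1/6}$ for both.

**The number of modalities.** The factor $\sqrt{\log m}$ in the uniform bounds suggests that additional modalities cost almost nothing under an $\ell_1$-penalty. In the worst case, this is true only after the error has reached the level $B/\sqrt n$. Before that, the $n^{-1/2}$ term grows as $m^{1/4}$. The transition occurs at $m\asymp B^2$ for Frobenius blocks and at $m\asymp B$ for trace blocks.

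**Positive semi-definite metrics.** Theorems 8 and 9 remain true if (1) and $\theta^*$ are restricted to $M^l\succeq0$. All models in Section 5 satisfy this constraint, so the lower bounds are unchanged.

For the upper bound, the sum rule gives $Y'\in\mathcal G$ such that $(-2B^{-2}Y',0)\in\partial\mathcal E(\theta^*)$ and $M^*$ minimizes $\|M\|^2-2\langle Y',M\rangle$ over the cone. Let $Y$ be the blockwise positive part of $Y'$. The minimum is $-\|Y\|_*^2$, and $\|M^*\|=\|Y\|_*$. Since $\langle Y',M\rangle\le\langle Y,M\rangle$ on the cone, the inequality of Lemma 1 holds there with this $Y$. Proposition 7 uses membership in $\mathcal G$ only through (9), which passes to positive parts.

**Entrywise norms.** The case $r>1$ of Proposition 7 uses only (11) within a modality. It therefore also covers the regularizers $\|\cdot\|_{(r,r),1}$ of [14] with $1<r\le2$. Together with the estimate of $R$ in Example 4 of [14], it gives the upper bound of Theorem 8 with $\nu=m$. The term involving $m$ is again necessary, because our Example 3 has $d=1$.

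## 7 Conclusions

We have found the worst-case generalization error of regularized multi-modal metric learning for Schatten group norms with $1\le r,p\le2$. Whenever $B\ge B_0$ and $\Gamma\le1$, the supremum of $\mathbb E[\Delta_{\boldsymbol z}]_+$ over instances with $X_*/\sqrt\lambda\le B$ lies between $c\,\Gamma$ and $C_{r,p}(2+\log B)^{3/2}\,\Gamma$.

Two questions remain. First, we do not know whether a logarithmic factor in $B$ is needed when $r=1$ or $p=1$. Second, Examples 2 and 4 let the dimension grow with $n$ and $B$, respectively, so a fixed small $d$ may permit better rates.
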